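# Multilevel Transport Smoothing at Long Lags: The Exact Variance Rate for Scalar Diffusions and Its Breakdown in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which multilevel variance rate of transport-based smoothing holds uniformly in the lag. The signal is a smooth elliptic diffusion, discretized by Euler's method with step $h$. The likelihoods are smooth and positive on a fixed box and vanish outside it, and the transport maps are exact. Adjacent levels are coupled by Knothe–Rosenblatt maps taken backwards along the observation times. At a fixed lag, their difference has variance $O(h^2)$. For scalar signals, under a non-degeneracy condition on the Euler error, we show that the supremum of this variance over all times and horizons is $h^{\min(2,\kappa)+o(1)}$, where $\kappa$ is the root of a moment Lyapunov function. No backward-recursive coupling does better. Total positivity forces $\kappa>1$, so a sampling cost of $O(\epsilon^{-2})$ per observation is retained at all lags, but every value $\kappa>1$ occurs. This guarantee fails in the plane, even for an Ornstein–Uhlenbeck signal. For one choice of likelihoods the two levels decouple after $O(\log(1/h))$ observations. For another, no backward-recursive coupling has uniform variance of smaller order than $h$.

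## 1. Introduction

Smoothing for a discretely observed stochastic differential equation (SDE) usually starts from a time discretization. Multilevel Monte Carlo (MLMC) [10] reduces the cost of this step by coupling the discretizations with steps $h_l=2^{-l}$ and $h_{l-1}$. Suppose that the coupled difference has variance $O(h_l^\beta)$ and costs $O(h_l^{-1})$ to sample. If $\beta>1$, a mean squared error of $O(\epsilon^2)$ can be reached at cost $O(\epsilon^{-2})$.

Houssineau, Jasra and Singh [14] proposed to build the coupling from the triangular transport maps of [22]. They proved $\beta=2$ for the filter of a scalar linear Gaussian model and observed the same rate in nonlinear examples with short horizons. Their smoothing map is a composition of many small maps. They note that errors might accumulate along it, but leave time out of the cost analysis.

We ask which $\beta$ is valid *at all lags simultaneously*. Since the smoother forgets exponentially fast, one might expect $\beta=2$. However, forgetting is a property of laws. The multilevel variance depends on two trajectories driven by the same noise, and the composed maps can pull these apart.

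The closest multilevel results concern other quantities. For filtering, multilevel particle filters were analysed in [16], and time-uniform asymptotic variance bounds of order $h_l$, or almost that order, were obtained in [17]. Under a non-degeneracy condition, maximally coupled resampling limits the rate to $\beta\le1$ [5]. In [15], transport couples different lags of one model on a compact space. Without observations, time-uniform MLMC is available under contractivity [11], and a change of measure has been proposed for non-contractive dynamics [9].

The mechanism we use is known elsewhere. Rare stretching by maps that contract on average produces power laws [19, 12], which are governed by moment Lyapunov exponents [4]. The resulting anomalous scaling of nearly synchronized systems has been described in physics [20, 23]. Moments of tangent processes are studied for sensitivity analysis in [1], and uniformly ergodic chains that fail to synchronize appear in [8]. To our knowledge, the long-lag rate for coupled smoothers has not been determined before.

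We assume smooth elliptic coefficients, likelihoods supported on a fixed box, and exact maps. The *transport coupling* below is the Knothe–Rosenblatt coupling of the two smoothers at the observation times. Our results are as follows.

1. For every scalar model in this class and every admissible observation sequence, the transport coupling has a lag-uniform rate $\beta>1$. Under a non-degeneracy condition the exact rate is $\min(2,\kappa)$, for an exponent $\kappa$ defined from the undiscretized model. No coupling that samples backwards in time improves on it, including the one in [14] (Theorem 3.3).
2. Every $\kappa>1$ occurs. For a quadratic sensor with small noise $\tau$ and observations in $[1/4,1]$, the difference $\kappa-1$ is of exact order $\tau^2$ (Proposition 4.1).
3. There is a planar model in which the transport coupling has no lag-uniform decay at all (Theorem 4.2). There is another in which the best rate over all backward-recursive couplings is exactly $\beta=1$ (Theorem 4.3).

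Section 2 introduces the model and the couplings. Section 3 treats scalar diffusions, and Section 4 contains the three case studies.

## 2. Methodology for SDE smoothing

### 2.1. The SDE model

Consider
$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t$$
on $\mathbb R^d$, with initial density $\pi$. Fix observations $y_0,y_1,\dots$ made at the integer times, and let $g_k=\ell(\cdot,y_k)$ be their likelihoods. Let $Q(z,x)$ be the unit-time transition density, and $Q^l(z,x)$ that of the Euler scheme with step $h_l$. Level $l=\infty$ denotes the exact model, with $h_\infty=0$, and its superscript is omitted. Put $\mathsf X=[-1,1]^d$.

**(A1)** Either $a$ and $b$ are bounded, with bounded derivatives of all orders, and $bb^{\mathrm t}$ is uniformly positive definite; or $a(x)=\mu-\theta x$ with $\theta>0$, and $b$ is a positive scalar.

**(A2)** Each $g_k$ vanishes outside $\mathsf X$. On $\mathsf X$, the functions $\pi$ and $g_k$ are smooth and positive, and $\sup_k\|\nabla\log g_k\|_\infty<\infty$.

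Assumption (A2) gives a compact-state setting of the kind used in [15]. Both assumptions are in force throughout. The constants $c,C>0$ may change from line to line, but never depend on the level, the time or the horizon. We often write $h$ for $h_l$.

In the first case of (A1), $Q$ and $Q^l$ are smooth and positive, and every partial derivative of $Q^l-Q$ is $O(h_l)$ [13, Proposition 1 and Theorem 6]. In the second case, for large $l$, $Q^l(z,\cdot)$ is Gaussian with mean $\alpha_lz+(1-\alpha_l)\mu/\theta$ and covariance $\sigma_l^2I$, where
$$\alpha_l=(1-\theta h_l)^{1/h_l},\qquad \sigma_l^2=\frac{b^2(1-\alpha_l^2)}{\theta(2-\theta h_l)}.$$
In both cases,
$$\|\log Q\|_{C^3(\mathsf X^2)}<\infty,\qquad \|\log Q^l-\log Q\|_{C^3(\mathsf X^2)}\le Ch_l. \tag{2.1}$$

Lower bounds must exclude cases such as Brownian motion, for which Euler's method is exact. With $\mathbf 1=(1,\dots,1)$, let
$$\chi_l=\log\frac{Q^l(\mathbf 1,\mathbf 1)\,Q^l(-\mathbf 1,-\mathbf 1)}{Q^l(\mathbf 1,-\mathbf 1)\,Q^l(-\mathbf 1,\mathbf 1)}.$$
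The following condition is assumed only where stated.

**(A3)** $\liminf_{l\to\infty}|\chi_l-\chi_{l-1}|/h_l>0$.

This condition does not involve the observations. It always holds in the second case of (A1). There $\chi_l=4d\gamma_l$, where $\gamma_l=\alpha_l/\sigma_l^2$ satisfies
$$\log\gamma_l=\log\gamma_\infty-\tfrac\theta2(1+\theta\coth\theta)h_l+O(h_l^2).$$

### 2.2. Filters and backward kernels

The filters are $p^l_0\propto g_0\pi$ and $p^l_{k+1}\propto g_{k+1}\,(p^l_kQ^l)$. Given $y_{0:T}$, the level-$l$ smoother at the observation times is a Markov chain in reversed time. It starts from $p^l_T$ and has transition densities
$$B^l_k(x,z)=\frac{p^l_k(z)Q^l(z,x)}{(p^l_kQ^l)(x)},$$
which do not depend on $T$. The next lemma collects standard stability estimates; compare [2].

**Lemma 2.1.** *There is $C_0>1$, depending on $a,b,\pi$ but not on the likelihoods, such that for all $k$ and $l$:*

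1. *On $\mathsf X$, both $p^l_k$ and $B^l_k(x,\cdot)$ are within a factor $C_0$ of $g_k/\int g_k$.*
2. *$\|\log(p^l_k/p_k)\|_{C^1(\mathsf X)}+\|\log(B^l_k/B_k)\|_{C^1(\mathsf X^2)}\le C_0h_l$.*

*Proof.* The first claim holds because $Q^l$ and $\pi$ are bounded above and below.

For the second, write $\operatorname{osc}$ for supremum minus infimum on $\mathsf X$. By Birkhoff's theorem [6], a kernel bounded between two positive constants contracts $\operatorname{osc}\log(\nu/\nu')$ by a factor $\rho'<1$ that depends only on those constants. Multiplying both densities by $g_k$ and normalizing leaves this quantity unchanged. Hence $\delta_k=\operatorname{osc}\log(p^l_k/p_k)$ satisfies $\delta_0=0$ and $\delta_{k+1}\le\rho'\delta_k+Ch_l$. Both filters have mass one, so $|\log(p^l_k/p_k)|\le\delta_k\le Ch_l$. The same bound follows for $B^l_k/B_k$.

The gradient bounds follow from these, (2.1), and
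$$\nabla\log(p^l_kQ^l)(x)=\int B^l_k(x,z)\,\nabla_x\log Q^l(z,x)\,dz.\qquad\square$$

With $\rho=1-1/C_0$, the first claim gives
$$\operatorname{osc}(B^l_kf)\le\rho\operatorname{osc}(f). \tag{2.2}$$
By (A2) and (2.1), $\log p^l_k$ and $\log B^l_k$ are also uniformly bounded in $C^1$, with a bound that does depend on the likelihoods.

### 2.3. Transport methodology

Let $(X^l_k,X^{l-}_k)_{k\le T}$ couple the smoothers at levels $l$ and $l-1$. Put
$$D_k=X^l_k-X^{l-}_k,\qquad \operatorname{Var}D_k=\mathbb E|D_k-\mathbb ED_k|^2.$$
We call the coupling *recursive* if, for each $k<T$ and conditionally on both paths after time $k$,
$$X^l_k\sim B^l_k(X^l_{k+1},\cdot),\qquad X^{l-}_k\sim B^{l-1}_k(X^{l-}_{k+1},\cdot).$$
These are the bicausal couplings in reversed time.

The maps of [14] generate the terminal state first. Each earlier state on the Euler grid is then a function of its successor and a fresh base variable. Thus any rule that forms the coarse base variables on $[k,k+1)$ from the fine ones on that interval gives a recursive coupling. The thinning rule of [14] is one example.

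For a density $\nu$ on $\mathsf X$, let $K_\nu:[0,1]^d\to\mathsf X$ be its Knothe–Rosenblatt map. That is, $z=K_\nu(u)$ solves $F_i(z_i\mid z_{1:i-1})=u_i$ for each $i$, where the $F_i$ are the conditional distribution functions of $\nu$. Put $M^l_k(u,x)=K_{B^l_k(x,\cdot)}(u)$, and let $U_0,U_1,\dots$ be independent and uniform on $[0,1]^d$. The *transport coupling* is
$$X^l_T=K_{p^l_T}(U_T),\qquad X^l_k=M^l_k(U_k,X^l_{k+1}),$$
with $X^{l-}$ generated from the level-$(l-1)$ maps and the same $U_k$.

This is the construction of [22] for the hidden Markov model with kernel $Q^l$, and it needs no thinning. At $k=T$ it is the filter coupling of [14]. We write
$$\Psi^l_{t,n}=M^l_{t-n}(U_{t-n},\cdot)\circ\cdots\circ M^l_{t-1}(U_{t-1},\cdot),\qquad 0\le n\le t,$$
so that $X^l_{t-n}=\Psi^l_{t,n}(X^l_t)$.

**Lemma 2.2.** *Suppose that $\log\nu$ and $\log\nu'$ have $C^1(\mathsf X)$ norms at most $L$, and that $|\log(\nu/\nu')|\le\eta$. Then $z=K_\nu(u)$ and $z'=K_{\nu'}(u)$ satisfy $|z_i-z_i'|\le C\eta(1-|z_i|)$, where $C$ depends only on $L$ and $d$.*

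*Proof.* Suppose the claim holds for the coordinates before $i$. The two conditional densities of coordinate $i$ are then bounded above and below, and their ratio is $e^{O(\eta)}$. Their distribution functions therefore differ at $z_i$ by at most $C\eta\min(u_i,1-u_i)\le C\eta(1-|z_i|)$. The lower bound on the densities gives the claim for coordinate $i$. $\square$

**Proposition 2.3.** *In every dimension and for all $k\le T$:*

1. *The transport coupling satisfies $|D_k|\le C^{T-k+1}h_l$.*
2. *Some recursive coupling satisfies $\mathbb P(D_k\ne0)\le Ch_l$. The same holds for levels $l$ and $\infty$. In particular, $|\mathbb ED_k|\le Ch_l$ under every coupling.*

*Proof.* Lemmas 2.1 and 2.2 give $|D_T|\le Ch$ and
$$|M^l_k(u,x)-M^{l-1}_k(u,x')|\le C(h+|x-x'|). \tag{2.3}$$
This proves the first claim. For the second, use a maximal coupling at time $T$ and at each backward step. Lemma 2.1 and (2.2) give $\mathbb P(D_T\neq0)\le Ch$ and $\mathbb P(D_k\ne0)\le\rho\,\mathbb P(D_{k+1}\ne0)+Ch$. $\square$

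Thus $\beta=2$ is available at each fixed lag, and $\beta=1$ is available uniformly in the lag. The next lemma reduces lower bounds to the separation of two trajectories at a single level.

**Lemma 2.4.** *Assume (A3), and use the transport coupling with $T=t+1$. Let $\xi=X^{l-}_t$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $X^l_t$, drawn independently of $U_0,\dots,U_{t-1}$. Put*
$$\Delta_n=|\Psi^{l-1}_{t,n}(\xi)-\Psi^{l-1}_{t,n}(\xi')|.$$
*For large $l$ and all $t$, we have $\mathbb P(\Delta_0\ge ch)\ge c$. Moreover, for $n\le t$, $p\ge1$ and $m\in\mathbb R^d$,*
$$\mathbb E\Delta_n^p\le2^p\,\mathbb E|D_{t-n}-m|^p. \tag{2.4}$$

*Proof.* The variables $\Psi^l_{t,n}(X^l_t)-\Psi^{l-1}_{t,n}(\xi)$ and $\Psi^l_{t,n}(X^l_t)-\Psi^{l-1}_{t,n}(\xi')$ both have the law of $D_{t-n}$. This gives (2.4).

Write $X^{l-}_T=\Gamma(X^l_T)$ and $\xi=\Gamma_{X^l_T}(X^l_t)$. Here $\Gamma_x$ is the triangular diffeomorphism of $\mathsf X$ that carries $B^l_t(x,\cdot)$ to $B^{l-1}_t(\Gamma(x),\cdot)$, so
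$$\log\det\nabla\Gamma_x(z)=\log B^l_t(x,z)-\log B^{l-1}_t(\Gamma(x),\Gamma_x(z)).$$

Let $\omega=\log(B^l_t/B^{l-1}_t)$, whose $C^1$ norm is $O(h)$. Suppose that $x$ and $z$ are within distance $\eta$ of corners $v,w\in\{\pm\mathbf 1\}$. By Lemma 2.2, $\Gamma$ and $\Gamma_x$ move them by $O(\eta h)$. Consequently,
$$\log\det\nabla\Gamma_x(z)=\omega(v,w)+O(\eta h).$$

The alternating sum of $\omega$ over the four pairs of corners is $\chi_l-\chi_{l-1}$, because terms depending on a single variable cancel. By (A3), some $w$ satisfies $|\omega(\mathbf 1,w)-\omega(-\mathbf 1,w)|\ge ch$.

Fix $\eta$ small, and take $x$ within $\eta$ of $\mathbf 1$ and $x'$ within $\eta$ of $-\mathbf 1$. On the $\eta$-neighbourhood of $w$, the function $\det\nabla\Gamma_x-\det\nabla\Gamma_{x'}$ has constant sign and modulus at least $ch$. Fix a smooth nonzero $f\ge0$ on $\mathsf X$, supported within $\eta/2$ of $w$. The integral $\int f(\Gamma_x)\det\nabla\Gamma_x=\int f$ does not depend on $x$. Hence, for large $l$,
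$$ch\le\Big|\int f(\Gamma_x)\big(\det\nabla\Gamma_x-\det\nabla\Gamma_{x'}\big)\Big|=\Big|\int\big(f(\Gamma_{x'})-f(\Gamma_x)\big)\det\nabla\Gamma_{x'}\Big|\le C\int|\Gamma_x-\Gamma_{x'}|.$$

Since $|\Gamma_x-\Gamma_{x'}|\le Ch$ everywhere, it is at least $ch$ on a set of volume at least $c$. Finally, $X^l_t$ and two conditionally independent copies of $X^l_T$ have a joint density that is bounded below. This proves $\mathbb P(\Delta_0\ge ch)\ge c$. $\square$

## 3. Multilevel transport for scalar diffusions

Throughout this section $d=1$.

### 3.1. Stretching by the backward maps

We first record a strict form of total positivity.

**Lemma 3.1.** *$\partial_z\partial_x\log Q(z,x)>0$ for all $z$ and $x$.*

*Proof.* In the Gaussian case this derivative equals $\gamma_\infty$. Otherwise, let $q_t(z,x)$ be the transition density at time $t$. Fix $x$, and put $s(t,z)=\partial_x\log q_t(z,x)$. By [18], $q_t$ is totally positive of order two, so $w=\partial_zs\ge0$.

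Both $q$ and $\partial_xq$ solve the backward equation. Therefore
$$\partial_ts=\tfrac12b^2\partial_z^2s+(a+b^2\partial_z\log q)\,\partial_zs.$$
Differentiating in $z$ shows that $w$ solves a linear parabolic equation with locally bounded coefficients.

If $w(1,z)=0$ for some $z$, the strong maximum principle gives $w=0$ for all $t\le1$, and then $s$ is constant. For each smooth compactly supported $f$, the function $u(t,\cdot)=\int f(z)q_t(z,\cdot)\,dz$ then satisfies $\partial_xu(t,x)=s\,u(t,x)$. Letting $t\downarrow0$ gives $f'(x)=sf(x)$ for every such $f$, which is impossible. $\square$

Let $H^l_k(x,z)=-\partial_x\int_{-1}^zB^l_k(x,v)\,dv$ and $A^l_k=H^l_k/B^l_k$. Implicit differentiation gives
$$\partial_xM^l_k(u,x)=A^l_k\big(x,M^l_k(u,x)\big).$$
Up to sign, $H^l_k(x,z)$ is the covariance of $1_{[-1,z]}$ and $\partial_x\log Q^l(\cdot,x)$ under $B^l_k(x,\cdot)$. Writing this covariance as a double integral gives
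$$H^l_k(x,z)=\iint_{v<z<w}\Big(\int_v^w\partial_s\partial_x\log Q^l(s,x)\,ds\Big)B^l_k(x,v)B^l_k(x,w)\,dv\,dw. \tag{3.1}$$

**Lemma 3.2.** *For $l$ large or infinite, $|z|<1$ and $0<u<1$:*

1. *$c(1-z^2)\le A^l_k(x,z)\le C$. In particular, $M^l_k(u,\cdot)$ is increasing.*
2. *$|\log A^l_k(x,z)-\log A_k(x',z)|\le C(h_l+|x-x'|)$.*
3. *The function $x\mapsto\log\partial_xM^l_k(u,x)$ is $C$-Lipschitz.*

*Proof.* By Lemmas 2.1 and 3.1 and by (2.1), both $\partial_s\partial_x\log Q^l$ and $B^l_k$ lie between positive constants. Their logarithms are uniformly Lipschitz in $x$, and are within $Ch_l$ of their values at level $\infty$. Inserting this in (3.1) proves the first two claims, and also $|\partial_x\log A^l_k|\le C$.

For the third claim, drop the indices and use $\partial_zH=-\partial_xB$. The derivative to be bounded is
$$\partial_x\log A+A\,\partial_z\log A=\partial_x\log A-\partial_x\log B-A\,\partial_z\log B,$$
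and each term on the right is bounded. $\square$

Let $J^l_{t,n}(x)=\partial_x\Psi^l_{t,n}(x)$, which is a product of $n$ factors $A^l_k$ along the backward path. For the exact model and $p\ge0$, define
$$m_n(p)=\sup_{t\ge n}\,\sup_{x\in\mathsf X}\mathbb E\,J_{t,n}(x)^p,\qquad \Lambda(p)=\lim_{n\to\infty}\frac1n\log m_n(p),\qquad \kappa=\sup\{p:\Lambda(p)<0\}.$$
The limit exists because $m_n(p)$ is submultiplicative. It is finite by Lemma 3.2 and convex by Hölder's inequality, and $\Lambda(0)=0$.

Dimension one enters through the positivity of $J$. Let $f=B_{t-2}\cdots B_{t-n}(\mathrm{id})$. Then (2.1) and (2.2) give
$$\mathbb E|J_{t,n}(x)|=\partial_x\,\mathbb E\Psi_{t,n}(x)=\partial_x(B_{t-1}f)(x)\le C\operatorname{osc}(f)\le C\rho^n. \tag{3.2}$$
If $\bar A\ge2$ bounds all the $A_k$, it follows that $\Lambda(p)\le\log\rho+(p-1)\log\bar A$ for $p\ge1$. Hence
$$\kappa\ge1+\frac{\log(1/\rho)}{\log\bar A}>1. \tag{3.3}$$
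By convexity, $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. The value $\kappa=\infty$ is allowed.

### 3.2. The variance rate

For the transport coupling, put
$$\mathcal E_l(p)=\sup_{0\le k\le T<\infty}\mathbb E|D_k|^p,\qquad \mathcal V_l=\sup_{0\le k\le T<\infty}\operatorname{Var}D_k.$$

**Theorem 3.3.** *Let $d=1$ and $p\ge1$, and assume (A1)–(A2). Then $\kappa>1$, and the following hold.*

1. *For large $l$ and all $k\le T$, the transport coupling minimizes $\mathbb E|D_k|^p$ and $\operatorname{Var}D_k$ among all recursive couplings.*
2. *If $p<\kappa$, then $\mathcal E_l(p)\le Ch_l^p$. If $p\ge\kappa$, then $\mathcal E_l(p)\le C_\eta h_l^{\kappa-\eta}$ for every $\eta>0$.*
3. *If (A3) also holds, then for large $l$ we have $\mathcal E_l(p)\ge ch_l^p$ and, when $\kappa<\infty$,*
$$\mathcal E_l(p)\ge\frac{c\,h_l^\kappa}{|\log h_l|^{p+1}}.$$
*Both bounds, with $p=2$, also hold for $\mathcal V_l$.*

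*In particular, under (A1)–(A3),*
$$\mathcal V_l=h_l^{\min(2,\kappa)+o(1)},\qquad \mathcal E_l(p)=h_l^{\min(p,\kappa)+o(1)}.$$

*Proof.* **Optimality.** This is the known argument for stochastically monotone chains [21, 3], which applies here because of Lemma 3.2. Fix $k$ and define
$$v_k(x,x')=|x-x'|^p,\qquad v_{j+1}(x,x')=\int_0^1v_j\big(M^l_j(u,x),M^{l-1}_j(u,x')\big)\,du.$$
The function $v_k$ is continuous and submodular. The maps are increasing, so the same is true of every $v_j$. Among couplings of two laws on a compact interval, the quantile coupling minimizes the expectation of such a function [7]. Every recursive coupling therefore satisfies
$$\mathbb E|D_k|^p\ge\mathbb E\,v_{k+1}(X^l_{k+1},X^{l-}_{k+1})\ge\cdots\ge\int_0^1v_T\big(K_{p^l_T}(u),K_{p^{l-1}_T}(u)\big)\,du.$$
The transport coupling gives equality throughout. Since $\mathbb ED_k$ does not depend on the coupling, the statement about variances follows from the case $p=2$.

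**Upper bound.** Let $p<\kappa$, and fix $n$ with $m_n(p)\le4^{-p}$. Write $\mathbb E J^l_{t,n}(x)^p$ as an integral over backward paths. Lemmas 2.1 and 3.2 show that it is at most $e^{Cn(p+1)h}m_n(p)$, which is at most $2^{-p}$ for large $l$. Minkowski's inequality then gives
$$\|\Psi^l_{t,n}(x)-\Psi^l_{t,n}(x')\|_{L^p}\le\tfrac12|x-x'|.$$

By (2.3), $|\Psi^l_{t,n}-\Psi^{l-1}_{t,n}|\le C_nh$. These maps are independent of $(X^l_t,X^{l-}_t)$, so
$$\|D_{t-n}\|_{L^p}\le\tfrac12\|D_t\|_{L^p}+C_nh.$$
Proposition 2.3 gives $|D_t|\le C_nh$ for $T-n<t\le T$. Iterating yields $\|D_k\|_{L^p}\le2C_nh$ for all $k\le T$. The finitely many small levels, and the case $p\ge\kappa$, follow from $|D_k|\le2$.

**Lower bound.** The bound $ch^p$ is Lemma 2.4 with $n=0$. Suppose now that $\kappa<\infty$. We show that stretching by a factor of order $1/h$ has probability at least of order $h^\kappa$.

For $R\ge1$, put
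$$S(R)=\sup_{t,x}\mathbb P\Big(\max_{n\le t}J_{t,n}(x)\ge R\Big).$$
When $J_{t,n}$ first reaches $R$, it is at most $\bar AR$. The strong Markov property gives $S(\bar ARR')\le S(R)S(R')$, and hence $S((\bar AR)^j)\le S(R)^j$.

If $S(R)(\bar AR)^\kappa<1$, then $S(R)(\bar AR)^q<1$ for some $q>\kappa$. In that case
$$\sup_nm_n(q)\le\sum_{j\ge0}(\bar AR)^{q(j+1)}S(R)^j<\infty,$$
which contradicts $\Lambda(q)>0$. Therefore
$$S(R)\ge(\bar AR)^{-\kappa}. \tag{3.4}$$

By (3.2), we can choose $N$ of order $|\log h|$ such that $\mathbb P(\max_{N<n\le t}J_{t,n}(x)\ge1)\le h^{\kappa+1}$ for all $t$ and $x$. Taking $R=1/h$ in (3.4), we find $t$ and $x_0$ such that
$$\mathbb P\Big(\max_{n\le N\wedge t}J_{t,n}(x_0)\ge1/h\Big)\ge ch^\kappa.$$

Now replace $x_0$ by any $x\in\mathsf X$, and level $\infty$ by level $l-1$. By Lemmas 2.1 and 3.2, the density of a fixed backward path of at most $N$ steps changes by a factor of at most $Ce^{CNh}$. So does each product of the $A$'s along that path. Since $Nh\to0$,
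$$\inf_x\mathbb P\Big(\max_{n\le N\wedge t}J^{l-1}_{t,n}(x)\ge c/h\Big)\ge ch^\kappa. \tag{3.5}$$

Apply Lemma 2.4 with this $t$. The third part of Lemma 3.2 gives
$$\Delta_n\ge\Delta_0\,J^{l-1}_{t,n}(\xi)\exp\Big(-C\sum_{j<n}\Delta_j\Big).$$
Suppose that $\Delta_0\ge ch$ and that the event in (3.5) occurs at $x=\xi$. This has probability at least $ch^\kappa$, because $(\xi,\xi')$ is independent of $U_0,\dots,U_{t-1}$. If $\Delta_j\le1/N$ for all $j\le N\wedge t$, the last display makes one of these $\Delta_j$ at least a fixed positive constant. For large $l$ this is a contradiction. Thus
$$\sum_{n\le N\wedge t}\mathbb E\Delta_n^p\ge ch^\kappa N^{-p}.$$
One of these at most $N+1$ terms is at least $ch^\kappa N^{-p-1}$. Apply (2.4), with $m=0$ for the moment and $m=\mathbb ED_{t-n}$ for the variance. $\square$

By the first part of the theorem, the lower bounds also apply to the thinned coupling of [14]. The upper bounds are claimed only for the transport coupling of Section 2.3.

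For the cost, we follow the convention of [14]: the maps are available, and a level-$l$ path costs $O(T/h_l)$.

**Corollary 3.4.** *Let $d=1$ and $T\ge1$, and assume (A1)–(A2). Suppose that*
$$|\varphi(x_{0:T})-\varphi(x'_{0:T})|\le\sum_kw_k|x_k-x'_k|,\qquad w_k\ge0,\quad\sum_kw_k\le1.$$
*MLMC with the transport coupling estimates the exact smoothing expectation of $\varphi$ with mean squared error $O(\epsilon^2)$ at sampling cost $O(T\epsilon^{-2})$. The constants do not depend on $T$ or $\varphi$.*

*Proof.* Fix $1<\beta<\min(2,\kappa)$. By Theorem 3.3 and Minkowski's inequality, the level-$l$ variance is at most $Ch_l^\beta$. By Proposition 2.3, the bias at level $L$ is at most $Ch_L$. Take $h_L$ of order $\epsilon$ and $N_l=\lceil\epsilon^{-2}h_l^{(\beta+1)/2}\rceil$ samples at level $l$. Both estimates follow from $\sum_lh_l^{(\beta-1)/2}<\infty$. $\square$

## 4. Case studies

### 4.1. A quadratic sensor

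Let $d=1$ and take
$$g_k(x)=\exp\Big(-\frac{(x^2-y_k)^2}{2\tau^2}\Big)1_{\mathsf X}(x),\qquad y_k\in[1/4,1].$$
The filter has two modes, and the quantile maps are steep in the gap between them.

**Proposition 4.1.** *Under (A1), there are $c,C,\tau_0>0$, depending only on $a,b,\pi$, such that for all $\tau\le\tau_0$ and every such observation sequence,*
$$1+c\tau^2\le\kappa\le1+C\tau^2.$$
*For an Ornstein–Uhlenbeck signal with $b$ large enough, and any fixed such sequence, $\kappa$ takes every value in $(1,\infty)$ as $\tau$ varies.*

*Proof.* Here the constants do not depend on $\tau$ or on the observations. We have $H_k\le C$ by (3.1), and $B_k\ge ce^{-1/(2\tau^2)}$ by Lemma 2.1. The lower bound on $\kappa$ follows from (3.3).

For $|z|\le1/4$ we have $|z^2-y_k|\ge3/16$. Also $\int g_k\ge c\tau$. For small $\tau$, Lemma 2.1 therefore gives $B_k(x,z)\le e^{-1/(100\tau^2)}$ on this interval. Since $g_k$ is even, $B_k(x,\cdot)$ puts mass at least $c$ on each side of the interval. By (3.1), $H_k\ge c$ on it. For $1\le p\le2$, this yields
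$$\int A_k(x,z)^pB_k(x,z)\,dz=\int H_k^p\,B_k^{1-p}\,dz\ge c\,e^{(p-1)/(100\tau^2)},$$
uniformly in $k$ and $x$. Hence $\Lambda(p)\ge-C+(p-1)/(100\tau^2)$, which proves the upper bound.

For the last claim, first take $\tau=\infty$. As $b\to\infty$, the kernels $B_k$ stay bounded below, while $H_k\le\gamma_\infty\to0$. Fix $b$ so large that $\sup A_k<1$. Then $\Lambda(p)<0$ for every $p>0$.

Changing $\tau^{-2}$ by $\delta$ changes each $\log g_k$ by $O(\delta)$. The Birkhoff argument of Lemma 2.1 and (3.1) show that $\log B_k$ and $\log A_k$ also change by $O(\delta)$, uniformly in $k$. So $\Lambda(p)$ is continuous in $\tau^{-2}\in[0,\infty)$. For each $p>1$ it is positive when $\tau$ is small. It therefore vanishes for some $\tau$, and for that $\tau$ we have $\kappa=p$. $\square$

Ornstein–Uhlenbeck signals satisfy (A3), so every variance rate in $(1,2]$ occurs.

### 4.2. Decoupling in the plane

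For the rest of the article $d=2$ and
$$dX_t=(e_1-X_t)\,dt+b\,dW_t,\qquad e_1=(1,0),\quad b>0. \tag{4.1}$$
Assumptions (A1) and (A3) hold. With $\zeta_l=(1-\alpha_l)/\sigma_l^2$,
$$\log Q^l(z,x)=\gamma_l\,z\cdot x+\zeta_l(x_1-\alpha_lz_1)-\frac{|x|^2+\alpha_l^2|z|^2}{2\sigma_l^2}+\text{const}. \tag{4.2}$$
Write $\gamma=\gamma_\infty$.

Any periodic sequence of smooth positive densities $p_k$ on $\mathsf X$ is the sequence of exact filters for the likelihoods $g_0=p_0/\pi$ and $g_k=p_k/(p_{k-1}Q)$. After rescaling, these are likelihoods of observations in a finite alphabet, and they satisfy (A2). By (4.2), we can therefore prescribe $B_k(x,z)$ to be proportional to $e^{\gamma z\cdot x}$ times any smooth positive function of $z$ that is periodic in $k$.

**Theorem 4.2.** *For (4.1) with any $b>0$, there are likelihoods satisfying (A2), identical for all $k\ge1$, such that the transport coupling satisfies*
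$$\frac1T\sum_{k<T}\operatorname{Var}D_k\ge c$$
*for all large $l$ and all $T\ge C|\log h_l|$.*

*Proof.* For a parameter $R\ge1$, prescribe
$$B_k(x,z)\propto\exp\big(\gamma z\cdot x+z_2\psi(z_1)\big),\qquad \psi(s)=s^2+R^{-1}\sin(R^2s).$$
By Lemma 2.1 and (4.2), $B^l_k$ has the same form with $\gamma_l$ in place of $\gamma$, and with an additional function of $z$ in the exponent whose $C^1$ norm is $O(h_l)$. Until $R$ is fixed, $c$ and $C$ do not depend on it.

*A bound on contraction.* Let $F_1(z_1\mid x)$ and $F_2(z_2\mid z_1,x_2)$ be the conditional distribution functions of $B^l_k(x,\cdot)$. For large $l$, differentiation and the covariance formula used in (3.1) give
$$c\le\partial_{z_i}F_i\le C,\qquad|\nabla_xF_i|\le C,\qquad-\partial_{x_i}F_i\ge c(1-z_i^2),\qquad|\partial_{z_1}F_2|\le CR.$$
Let $z=M^l_k(u,x)$ and $z'=M^l_k(u,x')$. Equating the two values of $F_2$, and then those of $F_1$, gives
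$$c(1-z_2^2)|x_2-x_2'|\le CR|z-z'|,\qquad c(1-z_1^2)|x_1-x_1'|\le C|z-z'|+C|x_2-x_2'|.$$
Consequently,
$$|z-z'|\ge cR^{-1}(1-z_1^2)(1-z_2^2)\,|x-x'|. \tag{4.3}$$

*Typical expansion.* Consider the exact map $M$, which does not depend on $k$. In this case $|\partial_{z_1}F_2|\ge c(1-z_2^2)|\psi'(z_1)|$. Let $\partial_v$ denote the derivative in $x$ along a unit vector $v$. Implicit differentiation of the second component of $M$ gives
$$|\partial_vM(u,x)|\ge cR\,(1-z_2^2)\,|\cos(R^2z_1)|\,|\partial_vF_1(z_1\mid x)|-C. \tag{4.4}$$

As $R\to\infty$, $\partial_vF_1$ converges uniformly to the corresponding function $G(z_1,x,v)$ for $\psi(s)=s^2$. This function is jointly continuous, and analytic in $z_1$. Its derivative in $z_1$ is a positive function times
$$v_1z_1+v_2m(z_1)-\text{const},$$
where $m(z_1)$ is the conditional mean of $z_2$. Since $m$ is even and non-constant, this expression is not identically zero. The zeros of $G(\cdot,x,v)$ therefore form a null set.

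The measure of $\{z_1:|G|\le\eta\}$ is upper semicontinuous in $(x,v)$. By Dini's theorem it tends to zero with $\eta$, uniformly in $(x,v)$. The density of $z$ is bounded, and $\{z_1:|\cos(R^2z_1)|\le\eta\}$ has measure $O(\eta)$. So (4.4) gives a constant $c_1>0$ such that, for all large $R$ and all $x,v$,
$$\mathbb P\big(|\partial_vM(U,x)|\ge2c_1R\big)\ge3/4.$$

For fixed $R$, the first derivatives of $F_1$ and $F_2$ converge uniformly as $l\to\infty$. Hence $\nabla_xM^l_k\to\nabla_xM$ uniformly in $k,u,x$, and the limit is uniformly continuous. There is thus $\delta>0$, depending on $R$, such that for large $l$ and $|x-x'|\le\delta$,
$$\mathbb P\big(|z-z'|\ge c_1R|x-x'|\big)\ge3/4.$$
On the complementary event use (4.3), noting that $\mathbb E\log(1-z_i^2)\ge-C$. For $0<|x-x'|\le\delta$ we obtain
$$\mathbb E\log\frac{|z-z'|}{|x-x'|}\ge\tfrac34\log R-\tfrac14\log R-C.$$
Fix $R$ so that the right side is at least 1. For arbitrary $x\ne x'$, (4.3) bounds the left side below by a constant $-C_2<0$.

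*Accumulation over time.* Apply Lemma 2.4 with $t=T-1$, and condition on starting points with $\Delta_0\ge ch$. Since $\Delta_t\le3$, summing the preceding estimates at level $l-1$ gives
$$\log3\ge\log(ch)+\sum_{n<t}\big(1-(1+C_2)\,\mathbb P(\Delta_n>\delta\mid\xi,\xi')\big).$$
For $T\ge C|\log h|$, these conditional probabilities therefore sum to at least $cT$. The conditioning event has probability at least $c$, so $\sum_{n<t}\mathbb E\Delta_n^2\ge cT$. The result follows from (2.4). $\square$

### 4.3. An obstruction for all recursive couplings

The previous failure could be blamed on the choice of triangular maps. The next one does not depend on how the backward steps are coupled. Its proof adapts the horseshoe construction from dynamical systems: one separating strip pulls back to two.

**Theorem 4.3.** *For (4.1) with $b$ small enough, there are likelihoods satisfying (A2), of period four for $k\ge1$, with the following property. For all large $l$ and all $T\ge C|\log h_l|$ with $T\equiv1\pmod4$, every recursive coupling satisfies*
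$$\max_{k\le T}\operatorname{Var}D_k\ge ch_l.$$

By Proposition 2.3, the order $h_l$ is attained.

*Proof.* **Construction.** Attach points and strips to the times $k$ modulo 4:

| $k$ | points $P_k$ | strips |
|---|---|---|
| 0 | $(-1,\frac1{16}),\ (0,-\frac1{16}),\ (1,\frac1{16})$ | $-\frac1{32}\le x_2\le\frac1{32}$ |
| 1 | $(-1,0),\ (1,0)$ | $\frac14\le x_1\le\frac34$ and $-\frac34\le x_1\le-\frac14$ |

For $k=2$ and $k=3$, exchange the two coordinates in the rows for $k=0$ and $k=1$, respectively. We use the identities
$$|x-(\pm1,\tfrac1{16})|^2-|x-(0,-\tfrac1{16})|^2=1\mp2x_1-\tfrac14x_2,\qquad|x-e_1|^2-|x+e_1|^2=-4x_1.$$
They show that, on each component of $\mathsf X$ minus the strips of time $k+1$, one point of $P_k$ is nearest, by a margin of $1/8$ in squared distance. For adjacent components, these nearest points lie on opposite sides of every strip of time $k$.

Prescribe $B_k(x,z)\propto r_k(z)e^{-\gamma|z-x|^2/2}$, where $r_k$ is a smooth positive density close in the weak topology to the uniform law on $P_k$. Fix $b$ so small that $2e^{-\gamma/16}<1/16$. If the $r_k$ are sufficiently concentrated and $l$ is large, then at levels $l$ and $l-1$:

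- For $x$ outside the strips of time $k+1$, the backward kernel gives mass at least $7/8$ to a small neighbourhood of the nearest point of $P_k$. This neighbourhood avoids the strips of time $k$.
- For every $x$, the kernel gives mass at most $1/4$ to the strips of time $k$.

By Lemma 2.1, $\int|B^l_k(x,z)-B^{l-1}_k(x,z)|\,dz\le C_1h$, where $C_1$ does not depend on the $r_k$.

**Amplification.** Call a pair of measurable functions $f,f^-:\mathsf X\to[0,1]$ *admissible at time $k$* if $\|f-f^-\|_\infty\le2C_1h$ and, for one strip of time $k$, both equal 0 on one side and both equal 1 on the other. Given a recursive coupling, put
$$w_k=\inf_{\text{admissible}}\mathbb E|f(X^l_k)-f^-(X^{l-}_k)|,\qquad \delta=\max_{k\le T}\mathbb P(|D_k|\ge1/2).$$

Let $\Theta$ equal 0 on $[0,1/8]$ and 1 on $[7/8,1]$, and be affine in between, so that it is $4/3$-Lipschitz. For an admissible pair, set $G=\Theta(B^l_kf)$ and $G^-=\Theta(B^{l-1}_kf^-)$. On each component outside the strips of time $k+1$, these functions are equal and constant, with values alternating between 0 and 1. Moreover,
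$$\|G-G^-\|_\infty\le\tfrac43\big(C_1h+\tfrac14\cdot2C_1h\big)=2C_1h.$$
Recursiveness and conditional Jensen's inequality give
$$\mathbb E|f(X^l_k)-f^-(X^{l-}_k)|\ge\tfrac34\,\mathbb E|G(X^l_{k+1})-G^-(X^{l-}_{k+1})|.$$

If $k$ is odd, time $k+1$ has one strip and $(G,G^-)$ is admissible. Thus $w_k\ge\frac34w_{k+1}$.

If $k$ is even, time $k+1$ has two strips. Let $G_1$ agree with $G$ on the half of $\mathsf X$ containing the first strip, and equal the central value of $G$ on the other half. Define $G_2$ from the second strip, and $G_1^-,G_2^-$ from $G^-$, in the same way. Both pairs $(G_i,G_i^-)$ are admissible. The two differences $G_i(x)-G_i^-(x')$ sum to $G(x)-G^-(x')$, and at most one is nonzero when $|x-x'|<1/2$. Thus $w_k\ge\frac34(2w_{k+1}-2\delta)$.

For odd $k$, combining the two cases gives $w_k-9\delta\ge\frac98(w_{k+2}-9\delta)$. Since $w_1\le1$,
$$9\delta\ge w_T-(8/9)^{(T-1)/2}. \tag{4.5}$$

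**The terminal discrepancy.** We now show that $w_T\ge ch$. In this step, $o(h)$ means $h$ times a quantity that tends to zero as the $r_k$ concentrate and $l\to\infty$. It is uniform in $T$ and in the admissible pair.

Let $\lambda_k=\log(p^l_k/p^{l-1}_k)$ and $\omega=\log(Q^l/Q^{l-1})$. By Lemma 2.1 and (2.1), their $C^1$ norms are $O(h)$, uniformly in the $r_k$. The filter recursion gives
$$\lambda_{k+1}(x)=\text{const}+\log\int B^{l-1}_k(x,z)\,e^{\lambda_k(z)+\omega(z,x)}\,dz.$$
Let $\bar B_k(x,\cdot)$ be the law on $P_k$ with weights proportional to $e^{-\gamma|z-x|^2/2}$. Expanding the exponential, we obtain
$$\lambda_{k+1}(x)=\text{const}+\sum_{z\in P_k}\bar B_k(x,z)\big(\lambda_k(z)+\omega(z,x)\big)+o(h). \tag{4.6}$$

Write $x^*=(-x_1,x_2)$. By (4.2),
$$\omega(z,x)-\omega(z^*,x^*)=2sx_1-2s'z_1,\qquad s=\zeta_l-\zeta_{l-1},\quad s'=\alpha_l\zeta_l-\alpha_{l-1}\zeta_{l-1}.$$
This reflection fixes each point of $P_3$ and preserves $P_0$. Applying (4.6) at time $T-2$ gives $\lambda_{T-1}(x)-\lambda_{T-1}(x^*)=2sx_1+o(h)$. Applying it at time $T-1$ then gives, for some $|\bar z|\le1$,
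$$\lambda_T(e_1)-\lambda_T(-e_1)=2s+2(s-s')\bar z+o(h).$$

We have $b^2\zeta_l=(2-h_l)/(1+\alpha_l)$ and $\alpha_l=e^{-1}(1-h_l/2)+O(h_l^2)$. Therefore
$$b^2s=(1+e^{-1})^{-2}h+O(h^2),\qquad b^2(s+s')=h.$$
Since $(1+e^{-1})^{-2}\in(0.53,0.54)$, it follows that $s-|s-s'|\ge0.4h/b^2$ for large $l$. Hence
$$\lambda_T(e_1)-\lambda_T(-e_1)\ge0.8h/b^2+o(h).$$

As $r_T$ concentrates, $p_T$ converges weakly to a law with weights $q_\pm>0$ at $\pm e_1$, depending only on $b$. An admissible pair at time $T$ takes the values 0 and 1 near these two points. Its two members differ only on a strip of vanishing mass, and there by at most $2C_1h$. Consequently,
$$|p^l_T(f)-p^{l-1}_T(f^-)|=|\operatorname{Cov}_{p_T}(\lambda_T,f)|+o(h)=q_+q_-\,|\lambda_T(e_1)-\lambda_T(-e_1)|+o(h).$$
The left side is a lower bound for $\mathbb E|f(X^l_T)-f^-(X^{l-}_T)|$. Fixing sufficiently concentrated $r_k$, we obtain $w_T\ge ch$ for all large $l$.

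For $T\ge C|\log h|$, (4.5) now gives $\delta\ge ch$. Thus $\mathbb E|D_k|^2\ge ch$ for some $k$. Since $|\mathbb ED_k|^2=O(h^2)$ by Proposition 2.3, the same order of lower bound holds for the variance. $\square$

## 5. Conclusion

Under (A1)–(A3), the best lag-uniform variance rate of recursive couplings for a scalar diffusion is $\min(2,\kappa)$, and transport along the observation times attains it. This rate can be arbitrarily close to one but always exceeds it, because monotonicity turns the forgetting of laws into contraction of the first moment. In two dimensions the transport coupling can lose all lag-uniform decay, and $\beta>1$ can be out of reach for every recursive coupling.

The lower bounds concern the worst time and horizon for a fixed observation sequence, or a time average in Theorem 4.2. The planar likelihoods were constructed for the purpose, and we do not claim that they are typical. Likelihoods with unbounded support, numerically approximated maps, and the exact $h^{o(1)}$ correction in Theorem 3.3 remain open.

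## References

[1] R. Assaraf, B. Jourdain, T. Lelièvre and R. Roux, *Computation of sensitivities for the invariant measure of a parameter dependent diffusion*, arXiv:1509.01348.

[2] R. Atar and O. Zeitouni, *Exponential stability for nonlinear filtering*, Ann. Inst. H. Poincaré Probab. Statist. 33 (1997).

[3] J. Backhoff-Veraguas, S. Källblad and B. A. Robinson, *Adapted Wasserstein distance between the laws of SDEs*, arXiv:2209.03243.

[4] P. H. Baxendale and D. W. Stroock, *Large deviations and stochastic flows of diffeomorphisms*, Probab. Theory Related Fields 80 (1988).

[5] J. Beh, P. Del Moral and A. Jasra, *Multilevel filtering on manifolds with light Schrödinger bridges*, arXiv:2611.22443.

[6] G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. 85 (1957).

[7] S. Cambanis, G. Simons and W. Stout, *Inequalities for $Ek(X,Y)$ when the marginals are fixed*, Z. Wahrsch. Verw. Gebiete 36 (1976).

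[8] P. Doukhan and L. Truquet, *Functional dependence and synchronous coupling in ergodic autoregressions*, arXiv:2607.08567.

[9] W. Fang and M. B. Giles, *Multilevel Monte Carlo method for ergodic SDEs without contractivity*, J. Math. Anal. Appl. 476 (2019).

[10] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. 56 (2008).

[11] M. B. Giles, M. B. Majka, L. Szpruch, S. Vollmer and K. Zygalakis, *Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations*, arXiv:1605.01384.

[12] C. M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. 1 (1991).

[13] J. Guyon, *Euler scheme and tempered distributions*, Stochastic Process. Appl. 116 (2006); arXiv:0707.1243.

[14] J. Houssineau, A. Jasra and S. S. Singh, *Multilevel Monte Carlo for smoothing via transport methods*, arXiv:1711.02836.

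[15] J. Houssineau, A. Jasra and S. S. Singh, *On large lag smoothing for hidden Markov models*, arXiv:1804.07117.

[16] A. Jasra, K. Kamatani, K. J. H. Law and Y. Zhou, *Multilevel particle filters*, SIAM J. Numer. Anal. 55 (2017).

[17] A. Jasra and F. Yu, *Central limit theorems for coupled particle filters*, arXiv:1810.04900.

[18] S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math. 9 (1959).

[19] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math. 131 (1973).

[20] A. S. Pikovsky, *Statistics of trajectory separation in noisy dynamical systems*, Phys. Lett. A 165 (1992).

[21] L. Rüschendorf, *The Wasserstein distance and approximation theorems*, Z. Wahrsch. Verw. Gebiete 70 (1985).

[22] A. Spantini, D. Bigoni and Y. Marzouk, *Inference via low-dimensional couplings*, J. Mach. Learn. Res. 19 (2018).

[23] J. Teramae and Y. Kuramoto, *Strong desynchronizing effects of weak noise in globally coupled systems*, Phys. Rev. E 63 (2001), 036210.
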